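# Finite-Horizon Inverse LQR with Unknown Dynamics: Identifiability from the Gain Alone and from the States Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite-horizon inverse LQR, an unknown plant can be recovered by regressing the closed-loop matrix $A_c(\cdot)=A-BK(\cdot)$ on the time-varying gain $K(\cdot)$. This paper asks whether either function suffices by itself. We work in continuous time, with a known horizon and terminal weight $H=\alpha Q$.

For every controllable plant with independent inputs whose matrix $A$ is not a multiple of the identity, and for generic positive definite weights, the exact gain on any time interval determines $A$, $B$, $\alpha$, and $(Q,R)$ up to scale. No state transition has to be observed. Under the same assumptions, one row of the gain already determines all optimal state trajectories. If $\alpha>0$ and $A$ has no eigenvalue on the line $\operatorname{Re}s=-1/(2\alpha)$, the least number of rows that generically determines $A$ is the largest geometric multiplicity of its eigenvalues.

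State trajectories are less informative. For known $\alpha>0$ and almost every cost, we classify all plants that generate them. These plants arise by reflecting eigenvalues of $A$ across the same line, and an explicit modal test decides uniqueness.

## 1 Introduction

Inverse optimal control seeks the objective behind an observed controller. For the linear quadratic regulator (LQR), the question goes back to Kalman [2]. When the plant is known, finite-horizon cost recovery has been studied in discrete time [3] and in continuous time [4, 5].

When the plant is unknown, its effect must be separated from that of the controller. Geadah et al. [6] showed that finite horizons help in discrete time. Yu, Ni, and Jiang [1] developed a continuous-time theory for the class $H=\alpha Q$. They extract the gain $K(\cdot)$ and the closed-loop matrix $A_c(\cdot)$ from state–input trajectories, and then solve $A_c=A-BK$ for the constant pair $(A,B)$.

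That argument needs both functions, which come from different measurements. The gain can be read from a stored controller or from unrelated, time-stamped state–input snapshots. The closed-loop matrix can be read from state trajectories without input sensors. We ask what each function reveals without the other.

The paper makes three contributions.

First, we show that the gain encodes the plant for which it was designed (Theorem 3.4). For every controllable plant with independent inputs and nonscalar $A$, and for generic weights, $K(\cdot)$ globally determines the dynamics, the cost up to scale, and $\alpha$. A single row determines $A_c(\cdot)$. We also find how many rows determine $A$, with a matching lower bound for $\alpha>0$ when no eigenvalue has real part $-1/(2\alpha)$.

Second, for known $\alpha$, we describe all models with the same state trajectories (Theorem 4.1) and give a necessary and sufficient uniqueness test (Theorem 4.2). This covers almost every cost for the plants above, and every controllable single-input problem with $Q\succ0$ and nonconstant gain. Every number of plants from $1$ to $2^n$ occurs on an open set of costs for suitable single-input systems.

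Third, for almost every model, finitely many gain samples give a Lipschitz error bound on compact parameter sets (Theorem 5.1).

These results relate to earlier work as follows.

- Yu, Ni, and Jiang [1] use both $K(\cdot)$ and $A_c(\cdot)$ and assume that $\alpha$ is known. Generically, we need neither $A_c(\cdot)$ nor $\alpha$.
- Li et al. [4] and Cao et al. [5] also start from the gain, but take $(A,B)$ as given.
- Geadah et al. [6] note that state data involve $B$ and $R$ only through $BR^{-1}B^\top$. For $B=R=I$, they derive a quadratic equation for $A$ and solve it numerically. We give the full solution set in continuous time.
- Internal models have been inferred from behavior under known rewards [7] and from policies for a large family of known goals [8]. Here there is one policy, and its cost is unknown.

Section 2 formulates the problems. Sections 3 and 4 treat the gain and the states. Section 5 gives the perturbation bound, Section 6 presents examples, and Section 7 concludes.

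*Notation.* $\mathbb S^n$ is the space of real symmetric matrices, and $e_i$ is a coordinate vector. For complex arrays, $\top$ is the transpose and $*$ is the conjugate transpose. A property is *generic* if it holds outside a proper algebraic set. Quantities belonging to a competing model carry a tilde.

## 2 Preliminaries and Problem formulation

### 2.1 Finite-horizon LQR setup and transient representation

Consider $\dot x=Ax+Bu$, with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^m$, and the cost

$$x(T)^\top Hx(T)+\int_0^T(x^\top Qx+u^\top Ru)\,dt,\qquad H=\alpha Q.$$

The numbers $n$, $m$, and $T$ are known. A tuple $\Theta=(A,B,Q,R,\alpha)$ is *admissible* if $(A,B)$ is stabilizable, $\operatorname{rank}B=m$, $Q\succeq0$, $R\succ0$, and $\alpha\ge0$. This is the class of [1], with $\alpha$ included among the unknowns.

**Assumption 2.1 (Standing assumption).** The true tuple $\Theta$ is admissible, $(A,B)$ is controllable, and $Q\succ0$. Competing tuples need only be admissible.

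We use the time to go $\tau=T-t$, and a prime denotes $d/d\tau$. With $G=BR^{-1}B^\top$,

$$P'=A^\top P+PA-PGP+Q,\quad P(0)=\alpha Q,\qquad K=R^{-1}B^\top P,\quad A_c=A-GP. \tag{1}$$

These functions are real analytic on $[0,\infty)$. An identity between them on an interval therefore holds for all $\tau\ge0$.

If $(Q,A)$ is observable, then $P(\tau)$ converges to a solution $P_\infty$ of the algebraic Riccati equation, and $F:=A-GP_\infty$ is Hurwitz [9, Theorem 3.7]. Define $E$ and $W$ by

$$E(\tau)=P(\tau)-P_\infty,\qquad FW+WF^\top+G=0. \tag{2}$$

Controllability implies $W\succ0$. The following representation is classical; see [10].

**Lemma 2.2.** For an admissible tuple with $(Q,A)$ observable, the symmetric matrix $Z=E(0)(I+WE(0))^{-1}$ is well defined, and

$$E(\tau)=Z_\tau(I-WZ_\tau)^{-1},\qquad Z_\tau:=e^{F^\top\tau}Ze^{F\tau}. \tag{3}$$

*Proof.* We have $E'=F^\top E+EF-EGE$. For large $\tau$, put $Y=E(I+WE)^{-1}$. By (2),

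$$Y'=(I+EW)^{-1}E'(I+WE)^{-1}=F^\top Y+YF.$$

Thus $Y=Z_\tau$ for a constant symmetric $Z$. The identities $Z_\tau(I+WE)=E$ and $(I-WZ_\tau)(I+WE)=I$ extend to all $\tau\ge0$ by analyticity. ∎

The next lemma is a completion of squares. For $SB=0$, it reduces to the cost shaping discussed in [1]. When $\alpha>0$, write $A_\alpha=A+I/(2\alpha)$.

**Lemma 2.3.** Let $\tilde G=G$ and $S\in\mathbb S^n$. Then $\tilde P\equiv P-S$ and $\tilde A_c\equiv A_c$ if and only if

$$\tilde A=A-GS,\qquad \tilde Q=Q+A^\top S+SA-SGS,\qquad \tilde\alpha\tilde Q=\alpha Q-S. \tag{4}$$

If $\tilde\alpha=\alpha=0$, this forces $S=0$. If $\tilde\alpha=\alpha>0$, it is equivalent to $\tilde A=A-GS$, $\tilde Q=Q-S/\alpha$, and

$$A_\alpha^\top S+SA_\alpha=SGS. \tag{5}$$

*Proof.* Substitute $\tilde P=P-S$ into (1). The three relations in (4) express, respectively, equality of the closed loops, the differential equation, and the initial condition. The converse follows from uniqueness for (1). Eliminating $\tilde Q$ gives (5). ∎

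Solutions of (5) are described by invariant subspaces, as in the theory of Willems [11] and Coppel [12]. We record the form needed here.

**Lemma 2.4.** Let $\alpha>0$. The nonzero solutions of (5) are the matrices $S=VM^{-1}V^\top$, where $V$ is real with full column rank, $M$ is symmetric and nonsingular, and, for some $\Lambda$,

$$V^\top A_\alpha=\Lambda V^\top,\qquad \Lambda M+M\Lambda^\top=V^\top GV. \tag{6}$$

For such a solution, $\ker S$ is $A$-invariant and $\Lambda$ has no eigenvalue on the imaginary axis. Passing from $A$ to $A-GS$ reflects the eigenvalues of $A^\top|_{\operatorname{im}V}$ across $\operatorname{Re}s=-1/(2\alpha)$ and preserves the others.

If the first equation in (6) holds and the spectrum of $\Lambda$ lies in the open right (left) half-plane, the second has a unique solution, which is positive (negative) definite.

*Proof.* By (5), $Sx=0$ implies $SAx=0$. Hence $\operatorname{im}S$ is $A^\top$-invariant, and substituting $S=VM^{-1}V^\top$ turns (5) into (6).

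The pair $(\Lambda,V^\top B)$ is controllable, which gives the last assertion. It also excludes imaginary eigenvalues, since a corresponding left eigenvector $y^*$ would satisfy $y^*V^\top GVy=0$.

Finally, $A-GS$ agrees with $A$ on $\ker S$, while $V^\top(A_\alpha-GS)=-M\Lambda^\top M^{-1}V^\top$. ∎

### 2.2 Observation models and nondegeneracy

The rescaling $(Q,R)\mapsto(\gamma Q,\gamma R)$, $\gamma>0$, preserves $K$ and $A_c$. We say that data *determine* a list of quantities if every admissible tuple with those data has the same quantities after one such rescaling.

**Problem 2.5.** On an interval of positive length in $[0,T]$, observe either (i) the first $r\ge1$ rows of $K(\cdot)$ or (ii) $A_c(\cdot)$. Find what these data determine.

The data in (ii) are equivalent to the state trajectories from $n$ independent initial states. For (i), put $g=BR^{-1}e_1$, so that the first row of the gain is $k=g^\top P$.

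**Definition 2.6.** The true tuple is *nondegenerate* if the following conditions hold.

- **(N1)** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$, listed with multiplicity, are linearly independent over $\mathbb Q$.
- **(N2)** Write $F=\sum_i\lambda_iv_iw_i^\top$ with $w_i^\top v_j=\delta_{ij}$. Then $\det Z$ and all the numbers
$$z_{ij}=v_i^\top Zv_j,\qquad g_i=w_i^\top g,\qquad \omega_i=w_i^\top Ww_i$$
are nonzero.

Nondegeneracy is never imposed on competing tuples.

## 3 Identifiability from the gain

We first show that one row of the gain determines the closed loop. We then recover the open-loop model and prove that the hypotheses hold for almost every cost.

### 3.1 Identifiability of the closed loop and joint recovery

**Theorem 3.1.** Let $\Theta$ be nondegenerate and $\tilde\Theta$ admissible. Suppose that $\tilde k-k$ is constant on an interval. Then, after rescaling $\tilde\Theta$,

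$$\tilde G=G,\qquad \tilde A_c\equiv A_c,\qquad P-\tilde P\ \text{ is constant}.$$

*Proof.* By analyticity, $\tilde k-k$ is constant on $[0,\infty)$.

*Step 1: Expansion of the observed row.* Put $f=k-k(\infty)$. By (3), for large $\tau$,

$$f(\tau)=\sum_{q\ge0}g^\top Z_\tau(WZ_\tau)^q. \tag{7}$$

For any tuple covered by Lemma 2.2, the $q$th term is a finite sum of terms $\pi(\tau)e^{\sigma\tau}$. Here $\pi$ is a polynomial row and $\sigma$ is a sum of $2q+2$ eigenvalues of $F$.

For each $c>0$, finitely many of these terms have $\operatorname{Re}\sigma\ge-c$, and the remainder is $o(e^{-c\tau})$. A nonzero exponential polynomial with exponents in $\operatorname{Re}\sigma\ge-c$ is not $o(e^{-c\tau})$. Hence $f$ determines the total coefficient of every $e^{\sigma\tau}$.

Under (N1), the coefficient of $e^{(\lambda_i+\lambda_j)\tau}$ is

$$z_{ii}g_iw_i^\top\quad(i=j),\qquad z_{ij}(g_iw_j^\top+g_jw_i^\top)\quad(i\ne j). \tag{8}$$

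All these coefficients are nonzero. Those with $i=j$ also show that

$$f(\tau)x\equiv0\ \Longrightarrow\ x=0. \tag{9}$$

*Step 2: Exponents of the competitor.* Let $x$ be unobservable for $(\tilde Q,\tilde A)$. The zero input has zero cost from $x$, so $\tilde P(\tau)x\equiv0$. Then $k(\tau)x$ is constant, and (9) gives $x=0$. Thus Lemma 2.2 applies to $\tilde\Theta$, and $\tilde f=f$.

By Step 1, every $\lambda_i+\lambda_j$ is a sum of a positive even number of eigenvalues of $\tilde F$. The numbers $\tilde\lambda_1,\dots,\tilde\lambda_n$ therefore span a rational space of dimension $n$, so they are independent over $\mathbb Q$. Write

$$2\lambda_i=\sum_l a_{il}\tilde\lambda_l,\qquad a_i=(a_{il})_l\in\mathbb Z_{\ge0}^n.$$

The vectors $a_i$ are linearly independent, and $|a_i|:=\sum_l a_{il}\ge2$. They are congruent modulo $2$, because each $\lambda_i+\lambda_j$ has integer coordinates.

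*Step 3: Equality of the spectra.* We must exclude the possibility that first-order terms of the true model are higher-order terms of the competitor. We compare denominators, treating exponential sums as polynomials in the manner of Ritt [13].

Put $\zeta_i=e^{\lambda_i\tau}$. In the eigenbasis, $Z_\tau$ has entries $z_{ij}\zeta_i\zeta_j$. Thus $f=\eta(\zeta)/d(\zeta)$, where $\eta$ is a polynomial row and $d=\det(I-WZ_\tau)$.

By the Cauchy–Binet formula, $d$ is a linear combination of minors of $(z_{ij}\zeta_i\zeta_j)$. It therefore has degree at most two in each variable. Its constant term is $1$, and the coefficient of $\prod_i\zeta_i^2$ is $(-1)^n\det W\det Z\ne0$.

On the $i$th coordinate axis,

$$d=1-\omega_iz_{ii}\zeta_i^2,\qquad \eta=z_{ii}g_i\zeta_i^2w_i^\top.$$

Suppose that $d=d_0d_1$ and that $d_0$ divides every entry of $\eta$. Then $d_0$ is constant on this axis, so $d_1$ has degree two in $\zeta_i$. It follows that $d_0$ does not involve $\zeta_i$. Since $i$ is arbitrary, $d$ and the entries of $\eta$ have no common factor.

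Now put $\xi_l=e^{\tilde\lambda_l\tau/2}$. These functions are algebraically independent, and $\zeta_i=\xi^{a_i}$. The competitor gives $f=\tilde\eta/\tilde d$, where $\tilde d\ne0$ is a polynomial of total degree at most $4n$ in $\xi$. Hence $\tilde d\eta=d\tilde\eta$.

The ring $\mathbb C[\xi^{\pm1}]$ is a free module over the unique factorization domain $\mathbb C[\zeta^{\pm1}]$. A basis consists of one monomial for each coset of $\sum_i\mathbb Za_i$ in $\mathbb Z^n$. Comparing components and using coprimality shows that $d$ divides $\tilde d$ in $\mathbb C[\xi^{\pm1}]$.

The difference between the largest and smallest total degrees of a Laurent polynomial is additive under multiplication. Therefore

$$2\sum_i|a_i|\le4n,$$

and $|a_i|=2$ for every $i$. If some $a_i$ were $e_p+e_q$ with $p\ne q$, congruence modulo $2$ would make all the $a_j$ equal. This is impossible for $n\ge2$. Thus each $a_i$ is twice a coordinate vector, and after relabeling, $\tilde\lambda_i=\lambda_i$.

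*Step 4: Equality of the coefficients.* Formula (8) now applies to both tuples. Its case $i=j$ lets us normalize $\tilde w_i=w_i$, so $\tilde F=F$. It then gives $\tilde z_{ij}\tilde g_i=z_{ij}g_i$ for all $i,j$. By symmetry,

$$\tilde z_{ij}/z_{ij}=g_i/\tilde g_i=g_j/\tilde g_j.$$

Hence $\tilde Z=\gamma Z$ and $\tilde g=g/\gamma$ for one scalar $\gamma\ne0$. Equation (3) yields

$$f(I-WZ_\tau)=g^\top Z_\tau=f(I-\gamma\tilde WZ_\tau).$$

Since $Z_\tau$ is invertible, (9) gives $W=\gamma\tilde W$. By (2), $G=\gamma\tilde G$, so $\gamma>0$. Rescale to make $\gamma=1$. Then $\tilde E=E$ and $\tilde A_c=F-GE=A_c$. ∎

Let $C_r$ denote the first $r$ columns of $BR^{-1}$. The first $r$ rows of the gain are $C_r^\top P$.

**Theorem 3.2 (Joint identifiability).** Let $\Theta$ be nondegenerate.

- (a) The first row of $K(\cdot)$ determines $A_c(\cdot)$, $G$, and $\alpha$.
- (b) If $\alpha=0$ or $(A,C_r)$ is controllable, the first $r$ rows determine $(A,G,Q,\alpha)$.
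- (c) The whole gain determines $\Theta$.

*Proof.* Suppose that the first $r$ rows agree. By Theorem 3.1, we may assume $\tilde G=G$, $\tilde A_c=A_c$, and $\tilde P=P-S$. Thus (4) holds.

Subtract the limits from $\tilde C_r^\top(P-S)=C_r^\top P$. Since $E(\tau)$ is invertible, we obtain $\tilde C_r=C_r$ and then $SC_r=0$. In particular, $Sg=0$. By (4),

$$g^\top\tilde Qg=g^\top Qg>0,\qquad \tilde\alpha\,g^\top\tilde Qg=\alpha\,g^\top Qg.$$

Hence $\tilde\alpha=\alpha$, proving (a).

If $\alpha=0$, then $S=0$. If $\alpha>0$, then $S$ solves (5), so $\ker S$ is an $A$-invariant subspace containing $\operatorname{im}C_r$. Controllability of $(A,C_r)$ again gives $S=0$. This proves (b).

Finally, $(A,C_m)$ is controllable and $C_m$ has full column rank. The identities $G=C_mRC_m^\top$ and $B=C_mR$ give (c). ∎

### 3.2 Genericity and the number of gain rows

The constraint $H=\alpha Q$ prevents us from varying $Z$ freely, so nondegeneracy has to be established for each plant.

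**Proposition 3.3.** Fix $\alpha\ge0$ and a controllable pair $(A,B)$ with $\operatorname{rank}B=m$ and $A\notin\mathbb RI$. Then $\Theta$ is nondegenerate for almost every pair $Q\succ0$, $R\succ0$.

*Proof. Step 1: Reduction to an example.* Replace $(P_\infty,R^{-1})$ by free complex symmetric matrices $(Y,\Sigma)$, and define

$$\begin{gathered}G=B\Sigma B^\top,\qquad F=A-GY,\qquad g=B\Sigma e_1,\\ Q=YGY-A^\top Y-YA,\qquad E_0=\alpha Q-Y.\end{gathered}$$

Define $W$ by (2) and $Z=E_0(I+WE_0)^{-1}$ whenever these formulas make sense.

For $L\ge2$, let $\mathcal U_L$ be the set of $(Y,\Sigma)$ for which the eigenvalues of $F$ satisfy no nontrivial integer relation with coefficients bounded by $L$, the matrix $Z$ exists, and (N2) holds. This set is open in the Euclidean topology and constructible by Chevalley's theorem. If it is nonempty, its complement therefore lies in a proper algebraic set.

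If every $\mathcal U_L$ is nonempty, the real pairs outside $\bigcap_L\mathcal U_L$ form a null set. Every degenerate cost is the image of such a pair under the smooth map $(Y,\Sigma)\mapsto(Q,\Sigma^{-1})$, which preserves null sets. It remains to find a point of $\mathcal U_L$. No positivity is required of this point.

*Step 2: Reduction to one input.* Choose $u\in\mathbb R^m$ with $u_1\ne0$ such that $b=Bu$ is not an eigenvector of $A$. If this were impossible, every nonzero vector of $\operatorname{im}B$ would be an eigenvector, and controllability would force $A\in\mathbb RI$.

Choose state coordinates in which

$$b=e_1,\qquad A=\begin{bmatrix}*&*\\a&A_2\end{bmatrix},\qquad \operatorname{im}B=\operatorname{im}\begin{bmatrix}1&0\\0&B_2\end{bmatrix}.$$

Here $a\ne0$, $B_2$ has $m-1$ independent columns, and $(A_2,[a\ B_2])$ is controllable. For real symmetric $\Sigma_2,Y_2$, put

$$\begin{gathered}G_1=0\oplus B_2\Sigma_2B_2^\top,\qquad Y_1=0\oplus Y_2,\qquad A_1=A-G_1Y_1,\\ E_1=\alpha(Y_1G_1Y_1-A^\top Y_1-Y_1A)-Y_1.\end{gathered}$$

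We can arrange that

1. $Y_2$ is invertible, and $\operatorname{tr}A_1\ne0$ if $m\ge2$;
2. $(A_1,b)$ is controllable;
3. $E_1$ is invertible if $\alpha>0$.

Each requirement is the nonvanishing of a polynomial in $(\Sigma_2,Y_2)$, so it suffices to meet them separately. The first is immediate.

The second is automatic for $m=1$. Otherwise, Heymann's lemma [14] says that feedback makes a controllable pair controllable from any prescribed nonzero vector in its input range. It gives $K_2$ with $(A_2-B_2K_2,a)$ controllable. Every real square matrix becomes symmetric after left multiplication by some nonsingular symmetric matrix [15]. Choose $\Sigma_2$ so that $\Sigma_2^{-1}K_2B_2$ is symmetric. Then $B_2^\top Y_2=\Sigma_2^{-1}K_2$ has a symmetric solution, and $(A_1,b)$ is controllable.

For the third, take $\Sigma_2=I$ and let $Y_2\succ0$ solve the algebraic Riccati equation

$$A_2^\top Y_2+Y_2A_2+Y_2/\alpha-Y_2(B_2B_2^\top+aa^\top)Y_2+I=0.$$

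With $h=Y_2a\ne0$, we obtain the invertible matrix

$$E_1=\alpha\begin{bmatrix}0&-h^\top\\-h&I-hh^\top\end{bmatrix}.$$

*Step 3: A Cauchy-matrix limit.* Choose positive $s_1,\dots,s_n$ that are algebraically independent over the field generated by the entries of $A_1$. By pole placement, choose a row $\ell$ such that $F_0=A_1-b\ell$ has eigenvalues $-s_i$. Choose symmetric $Y_0,\Sigma_1$ with $b^\top Y_0=\ell$ and $B\Sigma_1B^\top=G_1$. Set

$$Y=Y_0+Y_1/\varepsilon,\qquad \Sigma=uu^\top+\varepsilon\Sigma_1.$$

Since $Y_1b=0$, as $\varepsilon\to0$ we have

$$F\to F_0,\qquad G\to bb^\top,\qquad g\to u_1b,\qquad \varepsilon E_0\to E_1.$$

Use an eigenbasis of $F_0$ in which $b$ is the all-ones vector $\mathbf 1$. Then $W\to W_0=(1/(s_i+s_j))_{ij}\succ0$, so the limits of $g_i$ and $\omega_i$ are nonzero. With $y=W_0^{-1}\mathbf 1$, the Lyapunov equation gives

$$(W_0^{-1})_{ij}=\frac{y_iy_j}{s_i+s_j},\qquad \mathbf 1^\top y=2\sum_ls_l.$$

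Positive definiteness implies $y_i\ne0$.

If $\alpha>0$, then $Z=(E_0^{-1}+W)^{-1}\to W_0^{-1}$. Thus $(Y,\Sigma)\in\mathcal U_L$ for small $\varepsilon\ne0$.

If $\alpha=0$, put $\kappa=\ell b=\operatorname{tr}A_1+\sum_ls_l\ne0$. Block inversion gives $E_0^{-1}\to-bb^\top/\kappa$. By the Sherman–Morrison formula, $Z$ tends to the invertible matrix with entries

$$y_iy_j\left(\frac1{s_i+s_j}+\frac1{\operatorname{tr}A_1-\sum_ls_l}\right).$$

These are nonzero unless $n=2$, $i\ne j$, and $\operatorname{tr}A_1=0$.

In that remaining case, $m=1$ and $A_1=A$. Take instead $\Sigma=u^2$ and $Y^{-1}=bb^\top/\kappa+\varepsilon pp^\top$, where $0\ne p\in\ker\ell$. Then $F=F_0$, and $Z$ has the same limit. The off-diagonal entry of $Z^{-1}$ is $-\varepsilon p_1p_2$. It is nonzero, since otherwise $p$ would be an eigenvector of $F_0$, and hence of $A$, with eigenvalue $-s_1$ or $-s_2$. Thus $\mathcal U_L$ is nonempty in this case too. ∎

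We can now state the main result. Its exceptional set is algebraic, although (N1) is an arithmetic condition.

**Theorem 3.4 (Identifiability from the gain).** Fix $\alpha\ge0$ and a controllable pair $(A,B)$ with $\operatorname{rank}B=m$ and $A\notin\mathbb RI$. Let $\nu\le m$ be the largest geometric multiplicity of an eigenvalue of $A$. For generic $Q\succ0$, $R\succ0$, the following hold on every observation interval.

- (a) The first row of the gain determines $A_c(\cdot)$, $G$, and $\alpha$.
- (b) The first $r\ge1$ rows determine $(A,G,Q,\alpha)$ if $r\ge\nu$ or $\alpha=0$.
- (c) The whole gain determines $(A,B,Q,R,\alpha)$.

Conversely, suppose that $\alpha>0$, $r<\nu$, and $A$ has no eigenvalue with real part $-1/(2\alpha)$. Then, for every $R\succ0$ and all sufficiently large $Q$ in the semidefinite order, the first $r$ rows do not determine $A$.

*Proof.* By controllability, $B^\top$ is injective on each eigenspace of $A^\top$. The span of the first $r$ columns of $R^{-1}$ ranges over an open set of $r$-planes. Hence, for $r\ge\nu$ and generic $R$, the map $C_r^\top$ is injective on each eigenspace, and $(A,C_r)$ is controllable. Theorem 3.2 and Proposition 3.3 now give (a)–(c) for almost every cost.

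The Taylor coefficients of $K$ and $A_c$ at $\tau=0$ are polynomials in $(A,B,Q,R^{-1},\alpha)$. By Hilbert's basis theorem, equality of these functions, or of specified rows, for two tuples is equivalent to finitely many polynomial equations. By the Tarski–Seidenberg theorem [16], the costs for which an assertion fails form a semialgebraic set. A null semialgebraic set lies in a proper algebraic set.

For the converse, choose an eigenvector $w$ of $A^\top$ with $C_r^\top w=0$. Let the columns of $V$ be a basis of $\operatorname{span}\{\operatorname{Re}w,\operatorname{Im}w\}$. Lemma 2.4 gives a solution $S\ne0$ of (5) with $SC_r=0$. Controllability gives $GS\ne0$. Whenever $\alpha Q\succeq S$, the tuple $(A-GS,B,Q-S/\alpha,R,\alpha)$ is admissible. Its gain $K-R^{-1}B^\top S$ has the same first $r$ rows as $K$. ∎

**Remark 3.5 (Sharpness).** If $A\in\mathbb RI$, controllability forces $m=n$. Simultaneous diagonalization splits every problem into scalar problems whose costs can be rescaled separately, so (c) fails. This is the product ambiguity known from [17].

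Also, no set of fewer than $n$ entries of $K$ can determine $Q$. Such a set misses a column, and the corresponding state coordinate can be rescaled without changing the data. Thus, when $\nu=1$, one row is a smallest possible set of entries.

## 4 Identifiability from the states

In this section $\alpha$ is known, as in [1]. Changes of input coordinates preserve $A_c$, so the quantities to be identified are $(A,G,Q)$.

### 4.1 Classification of the equivalent models

**Theorem 4.1.** Suppose that $\Theta$ is nondegenerate, or that $m=1$ and $K$ is nonconstant. If $\alpha=0$, then $A_c(\cdot)$ determines $(A,G,Q)$. If $\alpha>0$, the admissible tuples with closed loop $A_c(\cdot)$ are, up to rescaling, exactly those with

$$(\tilde A,\tilde G,\tilde Q)=(A-GS,\ G,\ Q-S/\alpha),$$

where $S$ belongs to

$$\mathcal S=\{S\in\mathbb S^n:\ A_\alpha^\top S+SA_\alpha=SGS,\ \ S\preceq H\}.$$

Distinct elements of $\mathcal S$ give distinct matrices $\tilde A$.

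*Proof.* The columns of $K'(\tau)$, $\tau\ge0$, span $\mathbb R^m$. This is assumed when $m=1$, and it follows from the invertibility of $E$ in the nondegenerate case.

If $\tilde A_c=A_c$, then $\tilde B\tilde K'=BK'$, so $\operatorname{im}\tilde B=\operatorname{im}B$. Change the input coordinates of $\tilde\Theta$ to make $\tilde B=B$. Then $\tilde K-K$ is constant. In the nondegenerate case, Theorem 3.1 shows after rescaling that $\tilde G=G$ and that $P-\tilde P$ is constant.

For $m=1$, rescale to make $\tilde R=R$, and put $\Delta=P'-\tilde P'$. Then $\Delta B=0$. Differentiating (1) gives

$$\Delta'=A_c^\top\Delta+\Delta A_c=A_c^\top\Delta+\Delta A.$$

Thus $\Delta x\equiv0$ implies $\Delta Ax\equiv0$, and controllability gives $\Delta\equiv0$.

In both cases, Lemma 2.3 gives the stated form. The inequality $S\preceq H$ is the condition $\tilde Q\succeq0$. Conversely, each $S\in\mathcal S$ gives a controllable, admissible tuple with the same closed loop.

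Finally, suppose that $GS_1=GS_2$. Then $S=S_1-S_2$ satisfies $SB=0$ and $A_\alpha^\top S+SA_\alpha=0$. Its kernel is $A$-invariant and contains $\operatorname{im}B$, so $S=0$. ∎

By Lemma 2.4, every competing plant reflects part of the spectrum of $A$ across $\operatorname{Re}s=-1/(2\alpha)$. The set $\mathcal S$ does not depend on $T$, so data from additional horizons cannot remove this ambiguity.

### 4.2 A uniqueness test and the number of plants

**Theorem 4.2.** Let $\alpha>0$. Then $\mathcal S=\{0\}$ if and only if both of the following hold.

- (a) $A$ has no eigenvalue with real part less than $-1/(2\alpha)$.
- (b) Whenever $w\ne0$, $A_\alpha^\top w=\mu w$, and $\operatorname{Re}\mu>0$,

$$\frac{w^*Gw}{2\operatorname{Re}\mu}-w^*H^{-1}w<\left|\frac{w^\top Gw}{2\mu}-w^\top H^{-1}w\right|. \tag{10}$$

For a real eigenvector with $A^\top w=\beta w$, inequality (10) reads

$$\alpha^2w^\top Gw<(1+2\alpha\beta)\,w^\top Q^{-1}w.$$

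*Proof.* If (a) fails, Lemma 2.4 gives a nonzero solution $S\preceq0$, which belongs to $\mathcal S$.

Suppose that (a) holds. Let $\mathcal V$ be the real spectral subspace of $A_\alpha^\top$ for the open right half-plane. By Lemma 2.4, the solutions of (5) correspond bijectively to the $A^\top$-invariant subspaces $\operatorname{im}V\subseteq\mathcal V$, and each nonzero solution has $M\succ0$.

By Schur complements, $S\preceq H$ is equivalent to $M\succeq V^\top H^{-1}V$. This says that the quadratic form

$$\phi(v)=\int_0^\infty v^\top e^{-A_\alpha t}Ge^{-A_\alpha^\top t}v\,dt-v^\top H^{-1}v,\qquad v\in\mathcal V,$$

is nonnegative on $\operatorname{im}V$.

Every nonzero invariant subspace contains an invariant subspace $\{cw+\bar c\bar w:c\in\mathbb C\}$, where $w$ is an eigenvector. On it,

$$\phi(cw+\bar c\bar w)=2|c|^2p+2\operatorname{Re}(c^2q),$$

where $p$ is the left side of (10) and $q$ is the expression inside the modulus. This is nonnegative for all $c$ exactly when $p\ge|q|$. ∎

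**Proposition 4.3.** Let $\alpha>0$ and $m=1$. Let $(A,B)$ be controllable, and suppose that $A$ has $n$ distinct real eigenvalues greater than $-1/(2\alpha)$. For each $j\in\{1,\dots,2^n\}$, there is a nonempty open set of costs for which exactly $j$ matrices $\tilde A$ are consistent with the state trajectories.

*Proof.* Diagonalize $A$, so that its invariant subspaces are the coordinate subspaces. The form $\phi$ has matrix $M_0-H^{-1}$, where $M_0\succ0$ is proportional to $R^{-1}$. Choose $R$ so that $M_0\succ I$, and define $H$ by

$$H^{-1}=M_0-I+cc^\top,\qquad c_i^2=\frac{2^{i-1}}{j-1/2}.$$

Then $\phi$ has matrix $I-cc^\top$. On the coordinates in $J$, it is positive definite if $\sum_{i\in J}2^{i-1}\le j-1$, and it has a negative direction otherwise. Exactly $j$ subsets satisfy this inequality, including the empty set.

These properties persist under small changes of $(Q,R)$. Remove the proper algebraic set on which $K'(0)=0$, and apply Theorem 4.1. ∎

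## 5 Perturbation analysis for sampled gains

The proof of Theorem 3.1 uses analytic continuation. Nevertheless, recovery is stable for almost every model and needs only finitely many samples. Fix $\alpha\ge0$, and let $\mathcal A$ be the set of tuples satisfying Assumption 2.1 and $\operatorname{tr}R=m$. It is an open subset of an affine space.

**Theorem 5.1.** Fix an interval $\mathcal I\subseteq[0,T]$ of positive length. For almost every $\Theta\in\mathcal A$ and every compact $\mathcal C\subset\mathcal A$ containing $\Theta$, there are $\tau_1,\dots,\tau_L\in\mathcal I$ and $c>0$ such that $\mathcal K(\Theta):=(K(\tau_l))_{l=1}^L$ satisfies

$$\|\mathcal K(\tilde\Theta)-\mathcal K(\Theta)\|\ge c\,\|\tilde\Theta-\Theta\|\qquad(\tilde\Theta\in\mathcal C). \tag{11}$$

Consequently, any least-squares fit $\hat\Theta\in\mathcal C$ to perturbed samples $\hat{\mathcal K}$ satisfies

$$\|\hat\Theta-\Theta\|\le\frac2c\,\|\hat{\mathcal K}-\mathcal K(\Theta)\|.$$

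*Proof.* The entries of $K(\tau)$, $\tau\in\mathcal I$, are analytic functions of $\Theta$. On a connected component of $\mathcal A$, let $\rho$ be the largest dimension spanned by their differentials. It is attained outside a null set.

Near a point where it is attained, choose $\rho$ entries with independent differentials. All the other entries are constant on their local level manifolds. If $\rho<\dim\mathcal A$, no tuple in this neighborhood is determined by its gain, contradicting Theorem 3.4(c).

Thus, at almost every $\Theta$, finitely many samples form an immersion, which gives (11) in an open neighborhood of $\Theta$. By Theorem 3.4(c) and Fubini's theorem, we may also assume that every other tuple has a different gain at some time in $\mathcal I$. By compactness, finitely many such times separate the rest of $\mathcal C$ from $\Theta$ by a positive margin. This proves (11).

The last bound follows from the triangle inequality and the optimality of $\hat\Theta$. ∎

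## 6 Examples

### 6.1 Two plants with the same gain

The word "generic" cannot be removed from Theorem 3.4, even when the gain varies. Let $\alpha=0$ and $R=1$, and consider

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=3I;\qquad
\tilde A=\begin{bmatrix}0&2\\3/2&0\end{bmatrix},\quad \tilde B=\begin{bmatrix}4/3\\0\end{bmatrix},\quad \tilde Q=\begin{bmatrix}9/4&0\\0&0\end{bmatrix}.$$

With $\theta=\tanh\tau$, substitution in (1) verifies

$$P=3\begin{bmatrix}\theta&\theta^2\\\theta^2&\theta+\theta^3\end{bmatrix},\qquad
\tilde P=\frac34\begin{bmatrix}3\theta&3\theta^2\\3\theta^2&4\theta^3\end{bmatrix}.$$

Both gains equal $[\,3\theta\ \ 3\theta^2\,]$, although the open-loop eigenvalues are $\pm1$ and $\pm\sqrt3$. The true matrix $F$ has eigenvalues $-1$ and $-2$, so (N1) fails.

### 6.2 The two-mass benchmark

The two-input spring–damper benchmark of [1] has $\alpha=3$ and open-loop characteristic polynomial

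$$(s^2+0.2s+1.6)(s^2+0.44s+3.4).$$

The second pair of eigenvalues has real part $-0.22<-1/6$. By Lemmas 2.3 and 2.4, for every cost there is another admissible model with identical optimal state trajectories in which this pair has real part $-17/150\approx-0.113$. State data therefore leave the damping of this mode ambiguous by a factor of nearly two.

The eigenvalues are simple, so $\nu=1$. For generic weights, the gain row of either actuator determines the true matrix $A$.

## 7 Conclusion

For controllable plants with independent inputs and nonscalar $A$, and for generic weights with $H=\alpha Q$, the finite-horizon gain determines both the plant and the cost up to scale. One row determines the closed loop. For almost every cost and known $\alpha>0$, the closed loop in turn determines the plant up to explicit spectral reflections.

The stability constant in Theorem 5.1 is not explicit, and the associated fit is nonconvex. Efficient reconstruction from sampled gains and a classification of the exceptional gains remain open.
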